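\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The second signal qubit: optimal re-uploading depth for purity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cha, Park and Lee showed that one signal qubit, interacting in turn with fresh copies of a state, can approximate any continuous function of that state. We determine how many layers this takes for the purity, and how the answer changes when the signal register is enlarged. Fix the accuracy, let the input have dimension $d$, and let the readout observable have norm at most $R$. The optimal number of layers is $\Theta(d+d^2/R)$ with one signal qubit and $\Theta(d+d^{3/2}/R)$ with any fixed number $k\ge2$ of signal qubits. For bounded readout, the second qubit therefore saves a factor $\sqrt d$, and any fixed number of further qubits saves only a constant. The upper bounds use unitary layers. The lower bounds hold for arbitrary channels, and already for classifying states as nearly pure or highly mixed.
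\end{abstract}

\section{Introduction}

Data re-uploading lets a very small circuit represent complicated functions by presenting the input to it many times \cite{perez}. Cha, Park and Lee \cite{cha} extended the method to quantum inputs. In their model a signal qubit interacts with one fresh copy of an $n$-qubit state $\rho$ per layer, and only the signal qubit is measured at the end. They proved that the model is universal, and left open both its depth and the benefit of a larger signal register.

The purity $\Tr(\rho^2)$ is a natural function on which to examine these points. The swap test computes it from two copies in every dimension \cite{ekert}. Yet Observation~1 of Ref.~\cite{cha} shows that two re-uploading layers cannot compute it, even for a one-qubit input. We ask how many layers are needed to approximate it in dimension $d=2^n$, and which additional signal qubits reduce that number.

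The closest results on purity treat classical memory as free. At constant accuracy, single-copy measurements then need $\Theta(\sqrt d)$ copies \cite{cchl,anshu}. If $k$ qubits may be kept within each pair of copies, the complexity is $\Theta(\min\{\sqrt d,d/2^k\})$ \cite{cgy,gong,li}; see Ref.~\cite{as} for a further lower bound with $k$ memory qubits. No lower bound in these models can exceed the order $\sqrt d$. A second line of work compresses every sample separately, without shared randomness, and sends the results to an unrestricted referee. The exponent $3/2$ occurs there for uniformity testing \cite{act}, and quantum versions are known for state certification \cite{la,cdsw}. We borrow from it the idea of choosing the hard inputs after the channels are fixed. Its bounds do not cover a register that passes from one copy to the next. Tradeoffs are also known for classical streaming testers \cite{dgkr} and for the depth of re-uploading with classical inputs \cite{liupira}.

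We show that, at fixed accuracy and with bounded readout, the optimal depth is
\[
\Theta(d^2)\ \text{ for one signal qubit},\qquad
\Theta(d^{3/2})\ \text{ for any fixed number $k\ge2$ of signal qubits}.
\]
We also find the optimal dependence on the norm of the readout. The two-qubit circuit looks for coincidences between rare events, using one qubit to remember an event and the other to keep a total. For the lower bounds, we find an input at which the output is curved in $\Omega(d)$ directions, and we bound the curvature that a small register can produce there.

\section{Notations}

The input register $B$ has dimension $d=2^n$ and the signal register $A$ has dimension $D=2^k$. We write $P(\rho)=\Tr(\rho^2)$, $\boldsymbol\sigma=(X,Y,Z)$, and $\norm{\cdot}_p$ for Schatten norms. The rotation of $\mathbb R^3$ by $\phi$ about the $z$-axis is $\mathfrak R_z(\phi)=e^{\phi\mathfrak J}$, and $\mathfrak R_x,\mathfrak R_y$ are the rotations about the other axes.

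A \emph{layer} is a channel $\Lambda_l$ from $AB$ to $A$. It is \emph{unitary}, as in Ref.~\cite{cha}, if $\Lambda_l=\Tr_B[U_l(\cdot)U_l^\dagger]$. For an operator $\Delta$ on $B$, put $\Phi_l^\Delta(\tau)=\Lambda_l(\tau\otimes\Delta)$. A circuit of depth $L$ starts from a fixed state $\tau_0$ and has output
\[
f(\rho)=b+\Tr(O\tau_L),\qquad \tau_l=\Phi_l^\rho(\tau_{l-1}),\qquad \norm{O}_\infty\le R .
\]
Let $L_k(d,R,\varepsilon)$ be the least depth of a circuit with unitary layers such that $|f(\rho)-P(\rho)|\le\varepsilon$ for all states $\rho$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

\section{Main results}

Both constructions replace the $d^2-1$ Pauli coordinates of $\rho$ by a number of expectation values that is linear in $d$. The next lemma provides them. It is a variant of the restricted isometry property for matrices \cite{cp}, adapted to observables of low rank. For these, a few unusually large outcome probabilities must be set aside.

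\begin{lemma}\label{lem:frame}
Let $0<\delta\le1/32$ and $m=\lceil C\delta^{-2}\rceil$, where $C\ge8$ is a large absolute constant. Let $d\ge1/\delta$, let $s$ be an integer with $\ln m\le s\le d/2$, and put $\bar p=2s/d$. There are $md$ pairs $(\Pi_j^+,\Pi_j^-)$ of rank-$s$ projectors, with $\Pi_j^+\Pi_j^-=0$, that have the following property. For any state $\rho$, set
\[
p_j=\Tr[\rho(\Pi_j^++\Pi_j^-)],\qquad
\lambda_j=\Tr[\rho(\Pi_j^+-\Pi_j^-)],\qquad
H=\{j:p_j>32\bar p\}.
\]
Then
\[
\sum_{j\in H}p_j\le80,\qquad
\sum_{j\notin H}\lambda_j^2=m\bar p\,\bigl(P(\rho)+O(\delta)\bigr).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

In the next two subsections, $\theta\in[1/d,1]$ and $d$ is large in terms of $\delta$. The aim is to rotate one signal qubit by the angle $\theta P(\rho)$. More precisely, its Bloch vector should be multiplied by a matrix of the form
\begin{equation}\label{eq:gate}
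\diag(\zeta,\zeta,\zeta')+\theta P(\rho)\,\mathfrak J+O\bigl((\delta+\theta)\theta\bigr),
\qquad \zeta,\zeta'=1-O(\delta),
\end{equation}
uniformly in $\rho$.

\subsection{Re-uploading with one signal qubit}
\label{sec:one}

Take $s=d/2$ in Lemma~\ref{lem:frame}. Then $W_j=\Pi_j^+-\Pi_j^-$ squares to the identity, $H$ is empty, and $\sum_j\lambda_j^2=m(P(\rho)+O(\delta))$. We square each $\lambda_j$ by a group commutator of the weak interactions of Ref.~\cite{cha}. Put
\[
t=\sqrt{\theta/m}\le\delta,\qquad N=\lceil\theta d/\delta\rceil .
\]
Applying the layer $\exp(\mp i\frac{t}{2N}X\otimes W_j)$ to $N$ successive copies multiplies the $yz$-plane of the Bloch ball, viewed as $\mathbb C$, by
\[
\bigl(\cos(t/N)\pm i\lambda_j\sin(t/N)\bigr)^N=z_je^{\pm i\phi_j},
\]
where
\[
\phi_j=t\lambda_j(1+O(t^2)),\qquad 0\le1-z_j\le \frac{t^2}{N}\le\frac{\delta}{md}.
\]
Its Bloch matrix is $\mathfrak X_\pm=\mathfrak R_x(\pm\phi_j)\diag(1,z_j,z_j)$. Replacing $X$ by $Y$ gives $\mathfrak Y_\pm=\mathfrak R_y(\pm\phi_j)\diag(z_j,1,z_j)$.

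The product $\mathfrak X_+\mathfrak Y_+\mathfrak X_-\mathfrak Y_-$ is a smooth function of $(\phi_j,z_j)$. It equals $\diag(z_j^2,z_j^2,z_j^4)$ when $\phi_j=0$, and $\mathfrak R_z(\phi_j^2)+O(|\phi_j|^3)$ when $z_j=1$. Hence
\[
\mathfrak X_+\mathfrak Y_+\mathfrak X_-\mathfrak Y_-
=\diag(z_j^2,z_j^2,z_j^4)\,\mathfrak R_z(\phi_j^2)
+O\bigl(|\phi_j|^3+(1-z_j)|\phi_j|\bigr).
\]
We run these blocks for $j=1,\dots,md$. The leading terms commute, and $\sum_j\phi_j^2=\theta P(\rho)+O(\delta\theta)$. All factors are contractions, so the errors add. By the Cauchy--Schwarz inequality and $\theta\ge1/d$, their sum is
\[
O\bigl(t\theta+\delta\sqrt{\theta/(md)}\bigr)=O(\delta\theta).
\]
This proves Eq.~\eqref{eq:gate} with $\zeta=\prod_jz_j^2\ge1-2\delta$ and $\zeta'=\zeta^2$. The depth is $4Nmd=O_\delta(d+\theta d^2)$.

\subsection{Re-uploading with two signal qubits}
\label{sec:two}

Call the first signal qubit the \emph{counter} and the second the \emph{buffer}. Label the computational basis of the buffer by $y=\pm1$. We now use Lemma~\ref{lem:frame} with
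\[
N=1+\lceil\theta\sqrt d/\delta\rceil,\qquad s=\lfloor\delta d/(2N)\rfloor .
\]
For large $d$ we have $s\ge\ln m$ and $\delta/2\le N\bar p\le\delta$. Define $Q$ and $\kappa\in(0,\pi/2)$ by
\begin{equation}\label{eq:Q}
Q=\binom N2m\bar p\ \ge\ \frac{m\delta N}{8}\ \ge\ \frac N\delta,
\qquad \sin\kappa=\frac\theta Q .
\end{equation}
Identify the range of $\Pi_j^++\Pi_j^-$ with $\mathbb C^2\otimes\mathbb C^s$, so that $\Pi_j^x=|x\rangle\langle x|\otimes\I_s$ for $x=\pm1$. Block $j$ consists of $N$ layers with the unitary
\[
U_j=\sum_{x,y=\pm1}e^{-i\kappa xyZ/2}\otimes|x\rangle\langle y|\otimes\bigl(|y\rangle\langle x|\otimes\I_s\bigr)
+\I_2\otimes\I_2\otimes(\I_d-\Pi_j^+-\Pi_j^-).
\]
After $B$ is traced out, the part of the signal state that is diagonal in $y$ evolves on its own, by the following random process. With probability $1-p_j$ nothing happens. With probability $(p_j+x\lambda_j)/2$ the counter is rotated by $\kappa xy$ and $y$ is replaced by $x$. The expected rotation in a typical block is therefore about $\kappa\binom N2\lambda_j^2$.

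The buffer must forget its value between blocks, and we have to arrange this with unitary layers. The controlled-NOT layer of Ref.~\cite{cha}, controlled by a Pauli operator $W$ on $B$, flips $y$ with probability $(1-\langle W\rangle_\rho)/2$. We apply it once with $W=Z$ and once with $W=X$, both on the first input qubit. This multiplies the conditional mean of $y$ by $\langle Z\rangle\langle X\rangle$, which has modulus at most $1/2$ for every $\rho$. We place $\lceil\log_2(1/\delta)\rceil$ such pairs before each block.

For either initial value of $y$, the $md$ blocks act on the counter as in Eq.~\eqref{eq:gate} (see Appendix~\ref{app:two} for the derivation). The depth is $O_\delta(Nd)=O_\delta(d+\theta d^{3/2})$.

\subsection{Re-uploading with an arbitrary signal register}

We turn to lower bounds, and allow arbitrary layers. For $0<\eta<1/4$, say that $f$ \emph{has margin} $\eta$ if
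\[
f(\rho')\ge f(\rho)+\eta\qquad\text{whenever}\quad \norm{\rho}_\infty\le2/d\ \text{ and }\ \norm{\rho'}_\infty\ge1-2\eta .
\]
Such a function must be curved in many directions at some input. Moreover, that input can be chosen to avoid any directions to which the circuit is specially tuned. These will be described by the operator $T$ below.

\begin{lemma}\label{lem:curv}
Suppose that $f$ has margin $\eta$ and $d\ge4/\eta$. For every $T\succeq0$ on $B$, there are a state $\rho$, a vector $g$, and a subspace $\mathcal S\perp g$ of dimension at least $\eta d/4$, such that
\[
\rho\succeq\frac\eta d\I_d+gg^\dagger,\qquad g^\dagger Tg\le\frac{2\Tr T}{d},\qquad
\frac{\mathrm d^2}{\mathrm dt^2}f(\rho+t\Delta_h)\Big|_{t=0}\ge2\eta
\]
for all unit vectors $h\in\mathcal S$. Here $\Delta_h=gh^\dagger+hg^\dagger$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto eigenvectors of $T$ for its $d/2$ smallest eigenvalues. These eigenvalues are at most $2\Tr T/d$. Consider the compact set of pairs $(g,\Gamma)$ with
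\[
\Pi g=g,\qquad 0\preceq\Gamma\preceq2\Pi/d,\qquad \norm g^2+\Tr\Gamma=1-\eta .
\]
To each pair attach the state $\rho=\eta\I_d/d+gg^\dagger+\Gamma$. Choose a pair that minimizes $f(\rho)-\eta\norm g^2$.

The pair $(0,2(1-\eta)\Pi/d)$ gives a state $\rho_0$ with $\norm{\rho_0}_\infty\le2/d$. By minimality, $f(\rho)<f(\rho_0)+\eta$, so the margin condition gives $\norm g^2\le\norm\rho_\infty<1-2\eta$. Thus $\Tr\Gamma>\eta$, and $\Gamma$ has rank greater than $\eta d/2$.

Take $\mathcal S=\operatorname{range}(\Gamma)\cap g^\perp$. For unit $h\in\mathcal S$ and small real $t$, the pair $(g+th,\Gamma-t^2hh^\dagger)$ is admissible, and its state is exactly $\rho+t\Delta_h$. Minimality gives $f(\rho+t\Delta_h)\ge f(\rho)+\eta t^2$.
\end{proof}

The two exponents can now be explained informally, for bounded $D$ and $R$. Requiring the derivative of the signal state to vanish at one time imposes at most $D^2$ linear conditions on $h$. We can afford this once every $N\approx L/d$ layers. Between these times the derivative grows to size at most $\sqrt N$. The output has sensitivity about $1/\sqrt L$ to each of the $L$ layers, so the curvature summed over all remaining directions is at most $\sqrt{LN}$. Comparing this with $d$ gives $L\gtrsim d^{3/2}$.

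For a single qubit, a layer that is sensitive to its input also contracts the Bloch ball. This limits the change of the state itself to about $1/\sqrt L$ per layer. The total curvature is then at most $N$, which gives $L\gtrsim d^2$. The next theorem makes both estimates precise.

\begin{theorem}[Depth lower bounds]\label{thm:lower}
For each $\eta\in(0,1/4)$ there is $c_\eta>0$ with the following property. If $d\ge4/\eta$ and the output of a circuit with arbitrary layers has margin $\eta$, then
\[
L\ge c_\eta\max\left\{\frac d{D^2},\ \frac{d^{3/2}}{D^{5/2}R}\right\}.
\]
If $D=2$, then also $L\ge c_\eta d^2/R$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Optimal depth for purity]\label{thm:main}
Fix $\varepsilon\in(0,1/2)$ and $k\ge2$. For all sufficiently large $d$ and all $R\ge1/2$,
\[
L_1(d,R,\varepsilon)=\Theta\!\left(d+\frac{d^2}R\right),\qquad
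L_k(d,R,\varepsilon)=\Theta\!\left(d+\frac{d^{3/2}}R\right),
\]
with constants depending only on $\varepsilon$ and $k$. The same holds if arbitrary layers are allowed.
\end{theorem}

\begin{proof}
Put $\eta=(1-2\varepsilon)/6$. For $d\ge2/\eta$, an $\varepsilon$-approximation of $P$ has margin $\eta$, because $(1-2\eta)^2-2/d-2\varepsilon\ge\eta$. Theorem~\ref{thm:lower} gives the lower bounds.

For the upper bounds, let $\delta_0$ be a sufficiently small multiple of $\varepsilon$. Suppose first that $R\ge1/\delta_0$. Use Section~\ref{sec:one} or Section~\ref{sec:two} with $\delta=\delta_0$ and $\theta=\max\{1/R,1/d\}\le\delta_0$. Start the first signal qubit in $|+\rangle$ and measure $O=Y/\theta$ on it. By Eq.~\eqref{eq:gate}, the output is $P(\rho)+O(\delta_0)$, and the depth is as claimed.

Now suppose that $1/2\le R<1/\delta_0$. For a large integer $\nu$, take $\theta=1/\nu$ and $\delta=\theta^2$. The matrix in Eq.~\eqref{eq:gate} is then $\mathfrak R_z(\theta P(\rho))+O(\theta^2)$. Repeating it $\nu$ times implements $e^{-iP(\rho)Z/2}$ with error $O(1/\nu)$. The errors add in the two-qubit circuit as well, since Eq.~\eqref{eq:gate} holds for each initial $y$.

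We use the following known fact \cite{yu,wang}. For every real trigonometric polynomial $F$ with $|F|\le1$, there is a finite product $U(x)$ of fixed one-qubit gates and gates $e^{-ixZ/2}$ such that $\langle0|U(x)^\dagger ZU(x)|0\rangle=F(x)$. By Fej\'er's theorem we can choose $F$ within $\varepsilon$ of $2x-1$ on $[0,1]$. Substitute our gate for $e^{-ixZ/2}$, and take $b=1/2$ and $O=Z/2$. The number of substitutions depends only on $\varepsilon$, so $\nu=O_\varepsilon(1)$ suffices. The depth is $O_\varepsilon(d^2)$ with one qubit and $O_\varepsilon(d^{3/2})$ with two.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also applies to purity classification with a fixed threshold in $(0,1)$ and a fixed margin. It applies to approximations, within any fixed error below $1/2$, of the largest eigenvalue, of $\Tr(\rho^q)$ for fixed $q>1$, and of the von Neumann entropy per qubit (after a change of sign).
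\end{remark}

\section{Interpretation as a memory-bounded measurement}

A circuit with arbitrary layers is the most general one-pass measurement whose entire memory has dimension $D$. Ancillas, intermediate measurements, resets and fresh randomness are free within a layer. Anything passed to later layers, including a measurement record or a random seed, has to fit in $A$. Table~\ref{tab:compare} compares this setting with the usual ones. In the last two rows $R$ is constant, so a constant number of independent runs estimates the output.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Memory between copies & Copies & Source\\
\midrule
$n+O(1)$ qubits & $\Theta(1)$ & \cite{ekert}\\
Unlimited classical memory & $\Theta(d^{1/2})$ & \cite{cchl,anshu}\\
A fixed number $k\ge2$ of qubits in total & $\Theta(d^{3/2})$ & Theorem~\ref{thm:main}\\
One qubit in total & $\Theta(d^{2})$ & Theorem~\ref{thm:main}\\
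\bottomrule
\end{tabular}
\caption{Copies needed for the purity at constant accuracy.}
\label{tab:compare}
\end{table}

When classical memory is free, the first few memory qubits do not change the order of the complexity \cite{cgy,li}. Here the second qubit saves a factor $2^{n/2}$. With one qubit, a single run needs the same order of copies as full trace-norm tomography by a collective measurement \cite{haah,ow}.

\section{Discussion and outlook}

The construction of Ref.~\cite{cha} uses many weak interactions with observables that square to the identity. For the purity, Theorem~\ref{thm:main} shows that interactions of this kind are optimal for one signal qubit, even when dissipative layers are allowed. It also gives a concrete answer to the question in Ref.~\cite{cha} of whether a larger signal register approximates some functions more efficiently.

We have not determined the dependence on $\varepsilon$, or the tradeoff when $k$ grows in proportion to $n$. For bounded $R$, Theorem~\ref{thm:lower} gives $L=\Omega(2^{(3n-5k)/2})$, so the exponent of $d$ remains $3/2$ for all $k=o(n)$. We do not claim that the coefficient of $k$ is sharp. Finally, we count layers and not elementary gates, and the projectors in Lemma~\ref{lem:frame} are chosen at random. Explicit projectors with short circuits would make the two-qubit construction a usable ansatz.

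\appendix

\section{Proof of Lemma~\ref{lem:frame}}
\label{app:frame}

\begin{proof}
Choose the pairs as independent Haar-random conjugates of a fixed pair. We first treat one pair and a fixed pure state $\psi$, written as a density matrix.

The variable $p$ has moments $\E p^i=\prod_{a=0}^{i-1}\frac{2s+a}{d+a}$. Hence $\E e^{tdp}\le(1-t)^{-2s}$ for $0\le t<1$, and
\begin{equation}\label{eq:tail}
\E\bigl[e^{dp/2}\mathbf 1_{p>8\bar p}\bigr]\le e^{-4s}\,\E e^{3dp/4}\le e^{-4s}4^{2s}\le e^{-s}.
\end{equation}
Put $u=\lambda\mathbf 1_{p\le8\bar p}$ and $\xi=\lambda/p$. Since $(1+\xi)/2$ has the distribution $\mathrm{Beta}(s,s)$, we have $\E\xi^{2i}\le(2i-1)!!/(2s)^i$. As $|u|\le8\bar p|\xi|$, the variable $u$ has squared subgaussian norm $O(\bar p^2/s)=O(\bar p/d)$. Eq.~\eqref{eq:tail} also gives $\E(\lambda-u)^2=O(e^{-s}/d^2)$.

For two pure states, the second Haar moment is
\[
\E\,\lambda(\psi)\lambda(\psi')=\frac{2s}{d^2-1}\Bigl(\Tr(\psi\psi')-\frac1d\Bigr).
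\]
Because $1/d\le\delta$ and $e^{-s/2}\le\delta$, it follows that $\E\,u(\psi)u(\psi')=\frac{\bar p}d(\Tr(\psi\psi')+O(\delta))$. The product $u(\psi)u(\psi')$ has subexponential norm $O(\bar p/d)$. By Bernstein's inequality \cite[Section~2.8]{ver},
\begin{equation}\label{eq:gram}
\sum_{j=1}^{md}u_j(\psi)u_j(\psi')=m\bar p\,\bigl(\Tr(\psi\psi')+O(\delta)\bigr)
\end{equation}
fails with probability at most $2e^{-c\delta^2md}$, for an absolute $c>0$. By Eq.~\eqref{eq:tail} and Markov's inequality,
\begin{equation}\label{eq:heavy}
\sum_{j=1}^{md}p_j(\psi)\mathbf 1_{p_j(\psi)>8\bar p}\le20
\end{equation}
fails with probability at most $(1+e^{-s})^{md}e^{-10d}\le e^{-9d}$.

The pure states have a $1/2$-net $\mathcal N$ in trace norm with $|\mathcal N|\le81^d$. For large $C$, a union bound gives projectors for which Eqs.~\eqref{eq:gram} and \eqref{eq:heavy} hold for all $\psi,\psi'\in\mathcal N$. Fix these projectors.

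Any state can be written as $\rho=\sum_{\psi\in\mathcal N}c_\psi\psi$ with real coefficients satisfying $\sum|c_\psi|\le2$. Indeed, replace each rank-one projector in a spectral decomposition by a nearest point of $\mathcal N$. The Hermitian remainder has at most half the trace norm, and we repeat the step on it.

Put $u_j=\sum_\psi c_\psi u_j(\psi)$. By linearity,
\[
|u_j|\le16\bar p,\qquad \sum_j|\lambda_j-u_j|\le40,\qquad \sum_j(p_j-16\bar p)_+\le40,
\]
and by Eq.~\eqref{eq:gram}, $\sum_ju_j^2=m\bar p(P(\rho)+O(\delta))$. The third inequality gives $\sum_{j\in H}p_j\le80$. Hence $|H|\le3/\bar p$ and $\sum_{j\in H}u_j^2=O(\bar p)$. For $j\notin H$ we have $|\lambda_j^2-u_j^2|\le48\bar p\,|\lambda_j-u_j|$, and these terms also sum to $O(\bar p)$. Since $\delta m\ge1$, both errors are $O(\delta m\bar p)$.
\end{proof}

\section{Derivation of Eq.~\eqref{eq:gate} for two signal qubits}
\label{app:two}

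Let $\kappa S$ be the total rotation of the counter so far, in the random process of Section~\ref{sec:two}. Put
\[
c=\E\,e^{i\kappa S},\qquad \chi=\E\,ye^{i\kappa S}.
\]
Both have modulus at most one. The $xy$-plane of the counter is multiplied by $c$, and its $z$-component is unchanged. A layer of block $j$ acts by
\begin{align*}
c&\mapsto a_jc+i\lambda_j\sin\kappa\;\chi, & a_j&=1-p_j(1-\cos\kappa),\\
\chi&\mapsto a_j'\chi+\lambda_j\cos\kappa\;c, & a_j'&=1-p_j+ip_j\sin\kappa .
\end{align*}
The controlled-NOT layers before a block fix $c$ and multiply $|\chi|$ by at most $\delta$.

Set $\zeta=\prod_ja_j^N$. Lemma~\ref{lem:frame} gives $\sum_jp_j=O(md\bar p)$. By Eq.~\eqref{eq:Q} and the choice of $N$,
\[
1-\zeta\le\kappa^2N\sum_jp_j=O\!\left(\frac{\theta^2d}{m\delta N^2}\right)=O(\delta).
\]
Every partial product of the factors of $\zeta$ lies in $[\zeta,1]$. Unrolling the recursion therefore gives
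\begin{equation}\label{eq:unroll}
c_{\rm final}=\zeta+\frac{i\theta}Q\sum_l(1+O(\delta))\,\lambda_{j(l)}\chi_{l-1},
\end{equation}
where $l$ runs over the layers inside blocks and $j(l)$ is the block of $l$. The same formula holds at earlier times, with a partial product and a partial sum.

Let $e_j$ be the value of $|\chi|$ at the start of block $j$, and put $\ell_j=\min\{1,N|\lambda_j|\}$. Inside block $j$ we have $|\chi|\le e_j+\ell_j$. Thus $e_1\le\delta$ and $e_{j+1}\le\delta(e_j+\ell_j)$. In the Euclidean norm,
\[
\norm\ell^2\le N^2\sum_{j\notin H}\lambda_j^2+|H|=O(Q+N/\delta)=O(Q),
\qquad
\norm e\le2\delta(1+\norm\ell)=O(\delta\sqrt Q).
\]

The blocks in $H$ contribute at most $80N=O(\delta Q)$ to $\sum_l|\lambda_{j(l)}\chi_{l-1}|$. The other blocks satisfy $N|\lambda_j|\le Np_j\le32\delta\le1$, and contribute at most $\sum_j\ell_j(e_j+\ell_j)=O(Q)$. Hence $c=1+O(\delta+\theta)$ at all times.

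For $j\notin H$ and $v\le N$ we have $(a_j')^v=1+O(\delta)$. So after $v$ layers of such a block,
\[
\chi=v\lambda_j\bigl(1+O(\delta+\theta)\bigr)+O(e_j).
\]
Summing over $v=0,\dots,N-1$ and over all blocks shows that the sum in Eq.~\eqref{eq:unroll} is
\[
\binom N2\sum_{j\notin H}\lambda_j^2\bigl(1+O(\delta+\theta)\bigr)+O\bigl(\norm\ell\,\norm e+\delta Q\bigr)
=Q\bigl(P(\rho)+O(\delta+\theta)\bigr).
\]
Therefore $c_{\rm final}=\zeta+i\theta P(\rho)+O((\delta+\theta)\theta)$. This is Eq.~\eqref{eq:gate} with $\zeta'=1$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\rho$, $g$ and $\mathcal S$ be given by Lemma~\ref{lem:curv}. The operator $T$ will be chosen separately for the two main bounds. In both cases it depends only on the layers.

\subsection{The second derivative}

Let $V_l:AB\to AE$ be a Stinespring isometry of $\Lambda_l$. For a vector $x$ of $B$, put $V_l(x)=V_l(\,\cdot\otimes x)$. Then
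\[
V_l(x)^\dagger V_l(x')=\langle x|x'\rangle\,\I_D,\qquad
\Phi_l^{gh^\dagger}(\tau)=\Tr_E[V_l(g)\tau V_l(h)^\dagger].
\]
Define $O_L=O$, $O_{l-1}=(\Phi_l^\rho)^\dagger(O_l)$, and
\[
Z_l(x)=(O_l\otimes\I_E)V_l(x)-V_l(x)O_{l-1},\qquad Z_l=Z_l(g).
\]
Write $\rho=\sum_ix_ix_i^\dagger$ with $x_1=g$. Expanding the products gives
\begin{equation}\label{eq:var}
Z_l^\dagger Z_l\preceq\sum_iZ_l(x_i)^\dagger Z_l(x_i)=(\Phi_l^\rho)^\dagger(O_l^2)-O_{l-1}^2 .
\end{equation}

For $h\in\mathcal S$, let $\dot\tau_l(h)$ be the derivative of $\tau_l$ in the direction $\Delta_h$. It satisfies
\begin{equation}\label{eq:rec}
\dot\tau_0=0,\qquad \dot\tau_l=\Phi_l^\rho(\dot\tau_{l-1})+\Phi_l^{\Delta_h}(\tau_{l-1}).
\end{equation}
Since $V_l(h)^\dagger V_l(g)=0$, the second derivative of $f$ in this direction is
\[
2\sum_l\Tr\bigl[O_l\,\Phi_l^{\Delta_h}(\dot\tau_{l-1})\bigr]
=4\sum_l\operatorname{Re}\Tr\bigl[V_l(h)^\dagger Z_l\,\dot\tau_{l-1}(h)\bigr].
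\]

Put $J=\eta d/(8D^2)$, and mark any set of at most $J$ times. Each of the $D^2$ real coordinates of $\dot\tau_l(h)$ is the real part of a complex-linear functional of $h$. So $\mathcal S$ contains an orthonormal set $\mathcal B$ of at least $\eta d/8$ vectors for which $\dot\tau_l(h)=0$ at all marked times. Summing the inequality of Lemma~\ref{lem:curv} over $\mathcal B$ gives
\begin{equation}\label{eq:master}
\frac{\eta^2d}{16}\le\sum_{l=1}^L\sum_{h\in\mathcal B}\bigl|\Tr[V_l(h)^\dagger Z_l\,\dot\tau_{l-1}(h)]\bigr| .
\end{equation}
If $L\le J$, we can mark every time, and the right side vanishes. Hence $L>J$, which is the first bound of the theorem.

The isometries $V_l(h)$ with $h\in\mathcal B$ have orthogonal ranges. For every operator $F:A\to AE$ we therefore have
\begin{equation}\label{eq:bessel}
\sum_{h\in\mathcal B}\norm{V_l(h)^\dagger F}_2^2\le\norm F_2^2 .
\end{equation}

\subsection{A register of dimension $D$}

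We bound $\dot\tau_l$ by a form of the chain rule for the right logarithmic derivative Fisher information \cite{hayashi,kw}, which we derive directly.

Fix a layer and take an operator Schmidt decomposition $V_l=\sum_jF_j\otimes W_j$ with at most $D^2$ terms. Here the $F_j$ act on $A$ and are Hilbert--Schmidt orthogonal, and the $W_j:B\to E$ are orthonormal. Then
\[
\Phi_l^\Delta(\tau)=\sum_{i,j}\Tr(W_j\Delta W_i^\dagger)\,F_j\tau F_i^\dagger .
\]
Define
\[
T_l=\sum_{i,j}\bigl(\norm{F_i}_2^2+\norm{F_j}_2^2\bigr)W_j^\dagger W_iW_i^\dagger W_j,\qquad T=\sum_lT_l .
\]
Because $\sum_i\norm{F_i}_2^2W_iW_i^\dagger=\Tr_A(V_lV_l^\dagger)\preceq D\,\I_E$, we have $\Tr T_l\le2D^3$. With this choice of $T$, the numbers $\iota_l=(2d/\eta)\,g^\dagger T_lg$ satisfy
\[
\sum_l\iota_l\le\mathcal I:=8LD^3/\eta .
\]

Since $\rho\succeq\eta\I_d/d$, the channel $\Phi_l^\rho$ has a Kraus family $\{K_j\}$ that includes the operators $K_j=\sqrt{\eta/d}\,F_j$. For these indices put
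\[
C_j=\sqrt{d/\eta}\,\sum_i\Tr(W_j\Delta_hW_i^\dagger)\,F_i^\dagger,
\]
and put $C_j=0$ for the others. Then $\Phi_l^{\Delta_h}(\tau)=\sum_jK_j\tau C_j$. This has trace zero for every $\tau$, so $\sum_jC_jK_j=0$. Orthogonality of the $F_i$ and Bessel's inequality give
\begin{equation}\label{eq:iota}
\sum_{h\in\mathcal B}\sum_j\norm{C_j}_2^2
\le\frac{2d}\eta\sum_{i,j}\norm{F_i}_2^2\bigl(\norm{W_i^\dagger W_jg}^2+\norm{W_j^\dagger W_ig}^2\bigr)=\iota_l .
\end{equation}

Suppose that $\dot\tau_{l-1}=\tau_{l-1}^{1/2}\Xi_{l-1}$. By Eq.~\eqref{eq:rec},
\[
\dot\tau_l=\sum_jK_j\tau_{l-1}^{1/2}\bigl(\Xi_{l-1}K_j^\dagger+\tau_{l-1}^{1/2}C_j\bigr).
\]
By polar decomposition, the block row $(K_j\tau_{l-1}^{1/2})_j$ equals $\tau_l^{1/2}$ times a contraction. So $\dot\tau_l=\tau_l^{1/2}\Xi_l$ for some $\Xi_l$ with
\[
\norm{\Xi_l}_2^2\le\sum_j\norm{\Xi_{l-1}K_j^\dagger+\tau_{l-1}^{1/2}C_j}_2^2
\le\norm{\Xi_{l-1}}_2^2+\sum_j\norm{C_j}_2^2 .
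\]
The cross terms vanish because $\sum_jC_jK_j=0$. At time zero and at marked times we take $\Xi_l=0$.

Now mark the times $l$ at which $\lfloor(J/\mathcal I)\sum_{j\le l}\iota_j\rfloor$ increases. There are at most $J$ of them, and they do not depend on $\mathcal B$. By Eq.~\eqref{eq:iota}, $\sum_{h\in\mathcal B}\norm{\Xi_l(h)}_2^2\le\mathcal I/J$ at every time. Also, Eq.~\eqref{eq:var} telescopes to
\[
\sum_l\norm{Z_l\tau_{l-1}^{1/2}}_2^2\le\sum_l\bigl(\Tr(\tau_lO_l^2)-\Tr(\tau_{l-1}O_{l-1}^2)\bigr)\le R^2 .
\]
Eqs.~\eqref{eq:master} and \eqref{eq:bessel} and the Cauchy--Schwarz inequality yield
\[
\frac{\eta^2d}{16}\le\sqrt{\frac{\mathcal I}J}\,\sum_l\norm{Z_l\tau_{l-1}^{1/2}}_2
\le R\sqrt{\frac{L\mathcal I}J}=\frac{8RLD^{5/2}}{\eta\sqrt d}.
\]
Thus $L\ge\eta^3d^{3/2}/(128\,D^{5/2}R)$.

\subsection{A single qubit}

Let $D=2$. We telescope in both directions of time, in the spirit of the weight bound for regular branching programs \cite{brry}. The layers need not be unital, and we use $T$ to control their nonunital parts.

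\paragraph{Geometry of one layer.}
A qubit channel acts on Bloch vectors by $\mathbf x\mapsto M\mathbf x+\mathbf u$. With $\mu=\norm M_\infty$,
\begin{equation}\label{eq:ball}
1-|M\mathbf x+\mathbf u|^2\ge\mu^2(1-|\mathbf x|^2)\qquad\text{for }|\mathbf x|\le1 .
\end{equation}
Indeed, the difference of the two sides is nonnegative on the unit sphere, and it is affine along lines parallel to a top right singular vector of $M$. Taking $\mathbf x=0$ gives $|\mathbf u|^2\le1-\mu^2$.

Let $M_l,\mathbf u_l,\mu_l$ belong to $\Phi_l^\rho$, and let $\mathbf r_l$ be the Bloch vector of $\tau_l$. Put $q_l=|\mathbf r_{l-1}|^2-|M_l\mathbf r_{l-1}|^2\ge0$. Eq.~\eqref{eq:ball} at $\mathbf x=\mathbf r_{l-1}/2$ gives
\[
\mathbf u_l\cdot M_l\mathbf r_{l-1}+|\mathbf u_l|^2\le1-\mu_l^2+q_l/4 .
\]
Expanding $|\mathbf r_l|^2=|M_l\mathbf r_{l-1}+\mathbf u_l|^2$, we obtain
\begin{equation}\label{eq:q}
q_l\le2\bigl(|\mathbf r_{l-1}|^2-|\mathbf r_l|^2\bigr)+4(1-\mu_l^2).
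\end{equation}

\paragraph{Choice of $T$.}
There are Hermitian operators $G_{l,i}$ on $B$ such that
\[
\Phi_l^\Delta(\I_2)=\Tr(\Delta)\,\I_2+\sum_{i=1}^3\Tr(G_{l,i}\Delta)\,\sigma_i .
\]
Put $G_l=\sum_iG_{l,i}^2$, and let $1-e_l$ be the norm of the Bloch matrix of $\Phi_l^{\I_d/d}$. Apply $|\mathbf u|^2\le2(1-\mu)$ with each eigenvector of $G_{l,i}$ as the input, and sum over an eigenbasis. Convexity of the norm gives $\Tr G_{l,i}^2\le2de_l$, so $\Tr G_l\le6de_l$. Define
\[
\bar\omega_l=\prod_{j>l}\Bigl(1-\frac{\eta e_j}2\Bigr),\qquad T=\sum_l\bar\omega_lG_l .
\]
Since $\bar\omega_l-\bar\omega_{l-1}=\eta\bar\omega_le_l/2$, we have $\Tr T\le12d/\eta$.

For the state $\rho$ obtained from this $T$, put $\omega_l=\prod_{j>l}(1+\mu_j)/2$. The bound $\rho\succeq\eta\I_d/d$ implies $\mu_j\le1-\eta e_j$. Hence $\omega_l\le\bar\omega_l$ and
\begin{equation}\label{eq:G}
\sum_l\omega_l\,g^\dagger G_lg\le24/\eta .
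\end{equation}

\paragraph{Sensitivity of the state.}
Fix $l$, and write $\varrho=\mathbf r_{l-1}\cdot\boldsymbol\sigma$ and $\varrho'=\Phi_l^\rho(\varrho)=(M_l\mathbf r_{l-1})\cdot\boldsymbol\sigma$. Both square to multiples of the identity. For any Kraus family of $\Phi_l^\rho$ this gives
\[
\sum_j\norm{K_j\varrho-\varrho'K_j}_2^2
=2|\mathbf r_{l-1}|^2-4|M_l\mathbf r_{l-1}|^2+2|M_l\mathbf r_{l-1}|^2=2q_l .
\]
Let $K_a(x)=(\I_2\otimes\langle a|)V_l(x)$, where $a$ runs over an orthonormal basis of $E$. Since $\rho\succeq gg^\dagger$, the operators $K_a(g)$ are part of a Kraus family of $\Phi_l^\rho$. For unit $h\in\mathcal S$ we have $\sum_a\norm{K_a(h)}_2^2=2$ and
\[
2\Phi_l^{gh^\dagger}(\tau_{l-1})=\sum_a\bigl(K_a(g)\varrho-\varrho'K_a(g)\bigr)K_a(h)^\dagger+(\I_2+\varrho')\sum_i(h^\dagger G_{l,i}g)\,\sigma_i .
\]
It follows that
\[
\norm{\Phi_l^{\Delta_h}(\tau_{l-1})}_2\le2\norm{\Phi_l^{gh^\dagger}(\tau_{l-1})}_2\le2\sqrt{q_l}+2\sqrt{2\,g^\dagger G_lg}.
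\]
The map $h\mapsto\Phi_l^{\Delta_h}(\tau_{l-1})$ is real-linear and has rank at most three. Therefore
\[
\alpha_l^2:=\sum_{h\in\mathcal B}\norm{\Phi_l^{\Delta_h}(\tau_{l-1})}_2^2\le24\,q_l+48\,g^\dagger G_lg .
\]
The weights $\omega_l$ increase to $\omega_L=1$, so summation by parts gives $\sum_l\omega_l(|\mathbf r_{l-1}|^2-|\mathbf r_l|^2)\le1$. Also $\omega_l(1-\mu_l^2)\le4(\omega_l-\omega_{l-1})$. By Eq.~\eqref{eq:q}, $\sum_l\omega_lq_l\le18$. Together with Eq.~\eqref{eq:G}, this proves
\begin{equation}\label{eq:forward}
\sum_l\omega_l\alpha_l^2=O(1/\eta).
\end{equation}

\paragraph{Sensitivity of the observable.}
Let $\mathbf w_l\cdot\boldsymbol\sigma$ be the traceless part of $O_l$. Then $\mathbf w_{l-1}=M_l^T\mathbf w_l$, so $|\mathbf w_{l-1}|\le|\mathbf w_l|\le R\omega_l$. Adding the same multiple of the identity to $O_l$ and $O_{l-1}$ does not change $Z_l$. We may thus take $O_l$ traceless in Eq.~\eqref{eq:var}, which gives
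\[
\norm{Z_l}_2^2\le2\bigl(|\mathbf w_l|^2-|\mathbf w_{l-1}|^2\bigr)\le4R\omega_l\bigl(|\mathbf w_l|-|\mathbf w_{l-1}|\bigr).
\]
Hence
\begin{equation}\label{eq:backward}
\sum_l\norm{Z_l}_2^2/\omega_l\le4R^2 .
\end{equation}

\paragraph{Conclusion.}
Mark the multiples of $N=\lceil L/J\rceil$. There are at most $J$ of them, and $N\le2L/J$ because $L>J$. The channel $\Phi_l^\rho$ multiplies the Hilbert--Schmidt norm of a traceless Hermitian operator by at most $\mu_l$. For $j<l$,
\[
\mu_{j+1}\cdots\mu_{l-1}\le\omega_j/\omega_{l-1}\le\sqrt{\omega_j/\omega_{l-1}}\le\sqrt{2\omega_j/\omega_l}.
\]
Unrolling Eq.~\eqref{eq:rec} back to the last marked time, or to time zero, gives
\[
\Bigl(\sum_{h\in\mathcal B}\norm{\dot\tau_{l-1}(h)}_2^2\Bigr)^{1/2}\le\sum_{j:\,0<l-j<N}\sqrt{2\omega_j/\omega_l}\;\alpha_j .
\]
Insert this into Eq.~\eqref{eq:master} and use Eq.~\eqref{eq:bessel}. Then apply the Cauchy--Schwarz inequality for each value of $l-j$. By Eqs.~\eqref{eq:forward} and \eqref{eq:backward},
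\[
\frac{\eta^2d}{16}\le\sqrt2\sum_{0<l-j<N}\frac{\norm{Z_l}_2}{\sqrt{\omega_l}}\,\sqrt{\omega_j}\,\alpha_j
=O\!\left(\frac{NR}{\sqrt\eta}\right)=O\!\left(\frac{LR}{\eta^{3/2}d}\right).
\]
Thus $L=\Omega(\eta^{7/2}d^2/R)$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
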